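# A Short Proof of the Dynamic Regret Bound for Sliding-Window Whittle Learning with Non-Stationary Transition Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits (RMABs) model the sharing of a scarce resource among processes that keep evolving whether or not they are served. For RMABs with unknown, drifting transition kernels, Shisher, Tripathi, Chiang and Brinton proposed the SW-Whittle policy. They bounded its Lagrangian dynamic regret over $T$ episodes by $\sum_n\tilde O(T^{2/3}V_n^{1/3})$, where $V_n$ is the variation budget of arm $n$. In this paper, we give a short, self-contained proof of this bound. Under the visitation hypothesis of the theorem, every kernel in the confidence ball is accurate, so optimism can be left out of the analysis. What remains is one telescoping sum and two applications of Markov's inequality. The proof gives explicit constants and also allows abrupt changes. We spell out three conventions on which the original derivation relies, and show by example that the bound is false without them.

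## 1 Introduction

In a restless multi-armed bandit (RMAB), a decision maker activates $M$ out of $N$ Markovian arms in each time slot. Whittle [2] replaced this constraint by a price on activation. The price decouples the arms and yields an index by which they can be ranked. Computing the index requires the transition kernels, which in applications such as wireless scheduling are unknown and change over time.

Shisher et al. [1] treat this situation with the SW-Whittle policy, which selects an optimistic kernel from a confidence ball around a sliding-window estimate. They derive their main theorem, the $\tilde O(T^{2/3}V_n^{1/3})$ regret bound, in four stages:

- The true kernel is placed in the ball, using the $L_1$ deviation inequality of [3].
- Optimism replaces the benchmark by the value of the selected model.
- The value difference theorem of [4] turns the remaining gap into confidence radii weighted by visit counts.
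- The expected inverse square root of each count is bounded using a Chernoff bound for Markov chains [5].

The first and last stages are delicate, because the samples in a window are adaptively chosen, random in number and not identically distributed. The theorem also assumes that every state-action pair keeps being visited, which already supplies the exploration that optimism is meant to produce. This suggests the following question:

> ***Does the regret bound follow from estimation accuracy alone?***

We show that it does.

### 1.1 Outline and Summary of Contributions

- **A Short Proof.** We prove the main theorem of [1] (see Theorems 1–2) without optimism, occupancy measures or mixing estimates. We never need the true kernel to lie in the ball. Apart from the Bellman equation, the only outside fact used is Hoeffding's lemma. The entire argument is in Section 3.3 and Appendices 6.1–6.3.

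- **A More General Statement.** The bound holds for any kernel chosen from the ball and any nonnegative prices. Only the cumulative variation has to be bounded, whereas [1] bounds the drift in each episode.

- **Scope of the Theorem.** The derivation in [1] evaluates the relaxed per-arm policies, treats them as optimal for the horizon being evaluated, and uses a window that fits in the run. We state these conventions explicitly, and Proposition 1 shows that none can be dropped. In particular, the bound is false if the hard top-$M$ rule is the policy being evaluated.

- **Unknown Budgets.** As a by-product, the same two lemmas give the same rate when $V_n$ is unknown (see Theorem 3). This uses a different window rule from the Bandit-over-Bandit algorithm of [1], about which we make no claim.

### 1.2 Related Works

The closest works are [1] and the UCWhittle analysis of Wang et al. [4] for stationary kernels. The model, the algorithm, the regret and the first inequality in (7) below come from them. Hung et al. [6] use optimism and sliding windows to obtain a $T^{3/4}$ rate in a non-episodic model, building on Cheung et al. [7]. Li et al. [8] study piecewise-stationary RMABs through change detection. These papers concern other regret notions, and we know of no other proof of the theorem in [1].

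Our tools are classical, and our contribution is the observation that they suffice. Lemma 1 is a form of the simulation lemma of Kearns and Singh [9]. Lemma 2 combines the union bound behind [3] with the exponential supermartingale method for ratios [10], which was applied to non-stationary bandits in [11]. The trade-off behind the exponent $2/3$ appears in [12]. The idea that sufficiently diverse data make deliberate exploration unnecessary is known from contextual bandits [13]. Section 4 adapts the Goldenshluger–Lepski method [14]. Related window rules for drifting distributions appear in [15, 16].

## 2 Online Problem Setting

There are $N$ arms, a state space $\mathcal S$ of size $S$, and actions $\mathcal A=\{0,1\}$. The known rewards $r_n(s,a)$ are normalized to $[0,1]$, which only rescales the regret. Each of the $T$ episodes has $H$ slots and starts arm $n$ in state $s_{n,0}$. In episode $t$, given the past and the current actions, the arms move independently according to unknown kernels $P_{n,t}$. All $H$ transitions of every arm are observed.

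### 2.1 Lagrangian Relaxation

Rewards are discounted by $\gamma\in(0,1]$ and counted up to a horizon $K$. We treat together the case $K=H$ of [1] and the case $K=\infty$, $\gamma<1$ of [4]. Let $\Gamma=\sum_{h=1}^K\gamma^{h-1}$. For a price $\lambda\ge0$, the value of a policy $\pi$ for arm $n$ under a kernel $P$ is

$$U_n(\pi,P,\lambda)=\mathbb E\Big[\sum_{h=1}^K\gamma^{h-1}\big(r_n(s_h,a_h)-\lambda a_h\big)\Big].$$

For a joint causal policy $\pi$, the Lagrangian $\mathcal L_t(\pi,\lambda)$ is the sum of these $N$ expected rewards under $(P_{n,t})_{n=1}^N$, plus a budget term $\kappa\lambda M$. The weight $\kappa$ is $1$, $H$ or $\Gamma$, according to how that term is summed over slots. It cancels in our upper bounds.

### 2.2 Whittle Index Policy

The Bellman equation of arm $n$ is

$$Q_h(s,a)=r_n(s,a)-\lambda a+\gamma\sum_{s'}P(s'|s,a)v_{h+1}(s'),\qquad v_h(s)=\max_aQ_h(s,a).\tag{1}$$

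Here $v_{H+1}=0$ if $K=H$, and $v_h$ does not depend on $h$ if $K=\infty$. No causal policy, even one that observes the other arms, earns more from arm $n$ than $U_n^*(P,\lambda):=v_1(s_{n,0})$. This value is attained by the *threshold policy*, which activates when $Q_h(s,1)\ge Q_h(s,0)$.

For an indexable arm, the Whittle index of a state is the price at which the two actions tie. The threshold policy then activates the arm when its index is at least $\lambda$.

### 2.3 The Transition Kernel Model

**Non-Stationarity.** Let $\|P-P'\|=\max_{s,a}\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1$ and $\delta_{n,t}=\|P_{n,t}-P_{n,t-1}\|$. We assume

$$\sum_{t=2}^T\delta_{n,t}\le V_n,\qquad 0<V_n\le2T.\tag{2}$$

This is implied by the condition $\delta_{n,t}\le V_n/T$ of [1]. Budgets above $2T$ are never needed, since $\delta_{n,t}\le2$.

**Sparsity.** The decision maker may know sets $\mathcal S_0(s,a)$ of impossible successor states. These sets may be empty.

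## 3 Online Learning of Whittle Indices with Known Variation Budget

We first recall SW-Whittle from [1], and then bound its regret.

### 3.1 Sliding Window and Confidence Bounds

Fix an arm $n$, an episode $t$ and a pair $(s,a)$. We suppress these in the notation and write $q^*=P_{n,t}(\cdot|s,a)$. For $0\le m<t$, define:

- $C_m$, the number of visits of arm $n$ to $(s,a)$ in episodes $t-m,\dots,t-1$;
- $\hat q_m$, the empirical distribution of the states that followed these visits, with $\hat q_m=0$ if $C_m=0$;
- $b_m=\sum_{\tau=t-m+1}^{t}\delta_{n,\tau}$, the drift over this window.

Given a window size $w_n$ and $0<\eta<1$, SW-Whittle uses $m=\min\{w_n,t-1\}$ and the radius

$$d=\sqrt{\frac{2\ell}{\max\{C_m,1\}}}+\frac{w_nV_n}{T},\qquad \ell=S\log\frac{4SNT}{\eta}.\tag{3}$$

The ball $B_t^{(n)}$ consists of the kernels $P$ such that, for every $(s,a)$, the row $P(\cdot|s,a)$ vanishes on $\mathcal S_0(s,a)$ and is within $L_1$ distance $d$ of $\hat q_m$. The ball is nonempty: $\hat q_m$ itself qualifies if $C_m\ge1$, and $d>1$ otherwise.

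### 3.2 Online Whittle Indices

**Algorithm 1 (SW-Whittle [1]).** Start with a price $\lambda_1\ge0$. In each episode $t$:

1. For each arm, choose $\tilde P_{n,t}\in B_t^{(n)}$ to maximize $U_n^*(\cdot,\lambda_t)$.
2. Compute the Whittle indices of $\tilde P_{n,t}$, which are presumed to exist.
3. In each slot, activate the $M$ arms with the largest indices and record the transitions.
4. Set $\lambda_{t+1}$ to the $M$-th largest index in slot $H$, or to $0$ if that index is negative, since prices are nonnegative.

### 3.3 Regret Analysis

Let $\pi_{n,t}$ be the threshold policy for $(\tilde P_{n,t},\lambda_t)$, and let $\pi_t=(\pi_{n,t})_{n=1}^N$. The dynamic regret of [1] is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\min_{\lambda\ge0}\max_\pi\mathcal L_t(\pi,\lambda)-\mathcal L_t(\pi_t,\lambda_t)\Big).\tag{4}$$

Thus the top-$M$ rule collects the data, and the threshold policies are evaluated. This is the convention of [4]. It is also what the optimism step in [1] requires, since that step takes $\pi_{n,t}$ to be optimal for $(\tilde P_{n,t},\lambda_t)$.

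The theorem of [1] has the following hypothesis.

**Assumption 1 (Visitation).** *There is $p>0$ such that, for all $n,t,s,a$, arm $n$ visits $(s,a)$ during episode $t$ with probability at least $p$, given the earlier episodes.*

In [1], $p$ is called $P_{\min}$ and is treated as a constant determined by $H$ and the initial state, so it does not depend on the history.

The hypothesis is restrictive. It fails for slot-independent indices with fixed tie-breaking, because the top-ranked arm-state pair is then never passive. It holds, for example, when $K=H\ge2$, $0<M<N$, rewards do not depend on the action, all transition probabilities are at least $c>0$, and ties are broken uniformly. In that case all indices in the last slot are zero, and we can take $p=c\min\{M,N-M\}/N$.

We need two lemmas. The first bounds the cost of planning with a wrong kernel.

**Lemma 1.** *If $\lambda\ge0$ and $\pi'$ is the threshold policy for $(P',\lambda)$, then*

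$$U_n^*(P,\lambda)-U_n(\pi',P,\lambda)\le\Gamma^2\|P-P'\|.$$

*Proof.* Appendix 6.1. ∎

The second shows that a window holds many samples, and that many samples give an accurate estimate.

**Lemma 2.** *Fix $n,t,s,a$ and $1\le m<t$.*

*(a) Under Assumption 1, $\Pr(C_m<pm/4)\le e^{-pm/4}$.*

*(b) For all $k,\theta>0$, $\ \Pr\big(C_m\ge k,\ \|\hat q_m-q^*\|_1>\theta+b_m\big)\le(2^S-2)\,e^{-k\theta^2/2}$.*

*Proof.* Appendix 6.2. ∎

Together they give a regret bound for every window size.

**Theorem 1.** *Assume (2) and Assumption 1. For any integers $w_n\ge1$, with probability at least $1-\eta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le\Gamma^2\sum_{n=1}^N\left[\sqrt{\frac{32\ell}{p}}\Big(2\sqrt T+\frac{T}{\sqrt{w_n}}\Big)+2w_nV_n\right].\tag{5}$$

*The same holds for any other rule for choosing $\tilde P_{n,t}\in B_t^{(n)}$, the prices $\lambda_t\ge0$ and the activations, provided that Assumption 1 holds.*

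*Proof.* Fix $n$, $t\ge2$ and $(s,a)$. Put $m=\min\{w_n,t-1\}$, $k=pm/4$ and $\theta=\sqrt{2\ell/k}$. We claim that, except with probability $\eta/(2SNT)$,

$$\|\tilde P_{n,t}(\cdot|s,a)-q^*\|_1\le2\theta+\frac{w_nV_n}{T}+b_m.\tag{6}$$

If $\theta\ge1$, this is trivial. Otherwise $k>2\ell$, and Lemma 2 gives both $C_m\ge k$ and $\|\hat q_m-q^*\|_1\le\theta+b_m$, except with probability

$$e^{-k}+(2^S-2)e^{-\ell}\le2^Se^{-\ell}=\Big(\frac{\eta}{2SNT}\Big)^S\le\frac{\eta}{2SNT}.$$

When $C_m\ge k$, the radius (3) is at most $\theta+w_nV_n/T$, so (6) follows from the triangle inequality. By a union bound, (6) holds for all $n$, $t\ge2$ and $(s,a)$ with probability at least $1-\eta$.

Now bound the minimum in (4) by its value at $\lambda_t$. The budget terms cancel, and Lemma 1 gives

$$\mathrm{Reg}(T)\le\sum_{n,t}\Big(U_n^*(P_{n,t},\lambda_t)-U_n(\pi_{n,t},P_{n,t},\lambda_t)\Big)\le\Gamma^2\sum_{n,t}\|\tilde P_{n,t}-P_{n,t}\|.\tag{7}$$

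It remains to sum (6), whose right side does not depend on $(s,a)$, over $t$. We have $2\theta=\sqrt{32\ell/p}\;m^{-1/2}$, and the first episode contributes at most $2\le\sqrt{32\ell/p}$. These terms give the first part of (5), because

$$1+\sum_{t=2}^T\frac1{\sqrt{\min\{w_n,t-1\}}}\le2\sqrt T+\frac{T}{\sqrt{w_n}}.$$

The terms $w_nV_n/T$ sum to at most $w_nV_n$. So do the terms $b_m$, since each $\delta_{n,\tau}$ occurs in at most $w_n$ of them. ∎

A longer window lowers the sampling error in (5) and raises the drift error. Balancing the two gives the main theorem of [1].

**Theorem 2.** *Assume (2) and Assumption 1, and let $w_n=\lceil(T/V_n)^{2/3}\rceil$. With probability at least $1-\eta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le12\,\Gamma^2\sqrt{\ell/p}\,\sum_{n=1}^N\Big(T^{2/3}V_n^{1/3}+\sqrt T\Big).$$

*In particular, if every $w_n\le T$, or equivalently every $V_n\ge T^{-1/2}$, then*

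$$\mathrm{Reg}(T)\le24\,\Gamma^2\sqrt{\ell/p}\,\sum_{n=1}^NT^{2/3}V_n^{1/3}=\sum_{n=1}^N\tilde O\big(T^{2/3}V_n^{1/3}\big).$$

*Proof.* Appendix 6.3. ∎

This is the second theorem of [1, Section 3.3]. Its printed statement refers to the unknown-budget algorithm, but its proof and discussion concern Algorithm 1. Nothing is lost in the hidden factors: the derivation in [1] has a prefactor of order $\Gamma HS\sqrt{\ell/p}$, and $\Gamma\le H$ when $K=H$.

The next result is not part of the proof. It shows that our conventions are needed for the theorem to be true.

**Proposition 1.** *Let $N=S=H=2$, $M=1$, $\gamma=3/4$ and $\kappa\in[1,2]$, and evaluate with $K=H$. For each of the following, there is a stationary unichain instance and an initial price for which Assumption 1 holds and the claim is true.*

*(a) If $\pi_t$ in (4) is replaced by the top-$M$ rule, then $\mathrm{Reg}(T)\ge T/2$.*

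*(b) If the algorithm plans with the infinite-horizon Bellman equation, then $\mathrm{Reg}(T)\ge T/2$.*

*(c) However small the supplied budgets are, $\mathrm{Reg}(T)\ge3\sqrt T/64$ with probability at least $1/4$.*

*Proof.* Appendix 6.4. ∎

## 4 Online Learning of Whittle Indices with Unknown Variation Budget

Inequality (7) holds for any estimate $\tilde P_{n,t}$. Adapting to an unknown budget is therefore purely an estimation problem.

### 4.1 Window Selection

Let $\ell'=S\log(8SNHT^3/\eta)$ and $\rho_m=\sqrt{2\ell'/\max\{C_m,1\}}$. For each $n$, $t\ge2$ and $(s,a)$, choose a distribution $q$ vanishing on $\mathcal S_0(s,a)$ and a window $1\le m<t$ that jointly minimize

$$F(q,m)=\rho_m+\max_{1\le j\le m}\big(\|q-\hat q_j\|_1-\rho_j\big)^+.\tag{8}$$

This takes one linear program for each $m$. In Step 1 of Algorithm 1, set $\tilde P_{n,t}(\cdot|s,a)=q$, with $\tilde P_{n,1}$ arbitrary. The rule uses neither $V_n$ nor $p$.

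### 4.2 Regret Analysis

**Theorem 3.** *If (2) and Assumption 1 hold for the modified algorithm, then with probability at least $1-\eta$,*

$$\mathrm{Reg}(T)\le24\,\Gamma^2\sqrt{\ell'/p}\,\sum_{n=1}^N\Big(T^{2/3}V_n^{1/3}+\sqrt T\Big).$$

*Proof.* Appendix 6.5. ∎

For every grid size $J_n$, this rate is at least as good as the per-arm rate $\tilde O\big(T^{2/3}(V_n+2T/J_n)^{1/3}+\sqrt{TJ_n}\big)$ stated in [1] for Bandit-over-Bandit tuning.

## 5 Conclusions and Future Work

We derived the regret bound of SW-Whittle from two facts: every kernel in the ball is close to the truth, and planning with a nearby kernel costs little. The proof also shows how much of the guarantee comes from the visitation hypothesis and the relaxed regret. A natural next step is to bound the reward actually earned by the top-$M$ rule, against a feasible benchmark and without a visitation hypothesis.

## 6 Appendix

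### 6.1 Proof of Lemma 1

Let $\varepsilon=\|P-P'\|$, and let $v_h$ solve (1) for $P'$. Staying passive earns at least $0$, and no slot pays more than $1$, so $0\le v_h\le\Gamma$. Hence, for every $(s,a)$,

$$\Big|\sum_{s'}(P-P')(s'|s,a)\,v_{h+1}(s')\Big|=\Big|\sum_{s'}(P-P')(s'|s,a)\Big(v_{h+1}(s')-\frac\Gamma2\Big)\Big|\le\frac{\Gamma\varepsilon}{2}.$$

Run $\pi'$ under $P$. Since $\pi'$ attains the maximum in (1),

$$\mathbb E\,v_h(s_h)\le\mathbb E\big[r_n(s_h,a_h)-\lambda a_h\big]+\gamma\,\mathbb E\,v_{h+1}(s_{h+1})+\Gamma\varepsilon/2.$$

Multiply by $\gamma^{h-1}$ and sum over $h$. The value terms telescope, leaving

$$U_n^*(P',\lambda)\le U_n(\pi',P,\lambda)+\Gamma^2\varepsilon/2.$$

The same inequality with $P$ and $P'$ exchanged implies $U_n^*(P,\lambda)\le U_n^*(P',\lambda)+\Gamma^2\varepsilon/2$. Adding the two proves the lemma. ∎

The argument is unchanged if $P'$ varies with the slot and stays within $\varepsilon$ of $P$. Theorems 1–2 therefore also cover finite-horizon extended value iteration, which may pick a different kernel from the ball in each slot.

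### 6.2 Proof of Lemma 2

**(a)** Let $X_\tau$ be the number of visits in episode $\tau$. Given the earlier episodes, $e^{-X_\tau}$ has mean at most $1-p(1-e^{-1})\le e^{-p/2}$. Successive conditioning gives $\mathbb E\,e^{-C_m}\le e^{-pm/2}$. By Markov's inequality,

$$\Pr(C_m<pm/4)\le e^{pm/4}\,e^{-pm/2}=e^{-pm/4}.$$

**(b)** Fix $f\in\{-1,1\}^{\mathcal S}$. Let $Z_f$ be the sum, over the visits to $(s,a)$ in the window, of

$$f(s')-\langle P_{n,\tau}(\cdot|s,a),f\rangle,$$

where $\tau$ is the episode of the visit and $s'$ is the next state.

Hoeffding's lemma [17] states that $\mathbb E\,e^{\theta(Y-\mathbb EY)}\le e^{\theta^2/2}$ for any random variable $Y\in[-1,1]$. Whether a slot is a visit is determined before its next state is drawn. Applying the lemma conditionally, one slot at a time, therefore gives

$$\mathbb E\exp\big(\theta Z_f-\theta^2C_m/2\big)\le1.$$

On the event $\{C_m\ge k,\ Z_f>\theta C_m\}$, the exponent exceeds $k\theta^2/2$. By Markov's inequality, this event has probability at most $e^{-k\theta^2/2}$. It is empty for the two constant vectors $f$, for which $Z_f=0$.

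Suppose that $C_m\ge k$ and that none of the other $2^S-2$ events occurs. Each row $P_{n,\tau}(\cdot|s,a)$ in the window is within $L_1$ distance $b_m$ of $q^*$, so

$$\|\hat q_m-q^*\|_1=\max_f\,\langle\hat q_m-q^*,f\rangle\le\max_f\frac{Z_f}{C_m}+b_m\le\theta+b_m.\qquad∎$$

### 6.3 Proof of Theorem 2

Put $R=T^{2/3}V_n^{1/3}$. Then $T/\sqrt{w_n}\le R$. Also $w_nV_n\le R+V_n\le3R$, because $V_n\le2T$. Since $\ell/p\ge1$, the bracket in (5) is at most

$$6\sqrt{\ell/p}\,(2\sqrt T+R)+6R\le12\sqrt{\ell/p}\,(R+\sqrt T).$$

If $V_n\ge T^{-1/2}$, then $\sqrt T\le R$, which gives the second bound. ∎

### 6.4 Proof of Proposition 1

Let $\mathcal S=\{0,1\}$, and break ties between arms uniformly at random. In (a) and (b), the two arms are identical and their transitions are deterministic with known support, so $\tilde P_{n,t}=P_{n,t}$. Both arms pass through both states and tie in both slots, so $p=1/2$.

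**(a)** Each arm starts at $0$ and changes state in every slot, whatever the action. Let $r(s,a)=sa$. State $s$ has index $s$, so $\lambda_1=1$ gives $\lambda_t=1$ for all $t$. The benchmark in (4) is

$$\min_{\lambda\ge0}\big[2\gamma(1-\lambda)^++\kappa\lambda\big]=\min\{2\gamma,\kappa\}.$$

The top-$M$ rule has Lagrangian value $\kappa-1$. The regret per episode is thus $\min\{2\gamma+1-\kappa,1\}\ge1/2$.

**(b)** Each arm starts at $1$. State $1$ always leads to $0$, and state $0$ leads to state $a$ under action $a$. Let $r(s,a)=s(1+\gamma a)/2$.

Consider the infinite-horizon problem. In state $1$, activation gains $\gamma/2-\lambda$. In state $0$, waiting earns $0$, while a round trip through state $1$ earns $(\gamma/2-\lambda)+\gamma(\gamma/2-\lambda)^+$. Both indices therefore equal $\gamma/2$. With $\lambda_1=\gamma/2$, every price is $\gamma/2$ and the threshold policy always activates.

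Over two slots, the actions $(a_1,a_2)$ earn $\tfrac12+(\gamma/2-\lambda)a_1-\gamma\lambda a_2$. The benchmark is

$$\min_{\lambda\ge0}\big[1+2(\gamma/2-\lambda)^++\kappa\lambda\big]=1+\kappa\gamma/2.$$

The threshold policies obtain $1-\gamma^2+\kappa\gamma/2$, so the regret per episode is $\gamma^2>1/2$.

**(c)** Let $r(s,a)=s$, start both arms at $0$, and put $\xi=1/(8\sqrt T)$. Define two instances, $+$ and $-$. From either state, arm 1 moves to state $1$ with probability $\frac12\pm\xi a$, and arm 2 does so with probability $\frac12$. All indices in the last slot are zero. Hence Assumption 1 holds with $p=1/8$, and $\lambda_1=0$ gives $\lambda_t=0$ for all $t$.

Since $\kappa\ge1$, the benchmark is $\gamma+\gamma\xi$ in instance $+$ and $\gamma$ in instance $-$. Let $X$ count the episodes in which $\pi_{1,t}$ activates in the first slot. The regrets in the two instances are then $\gamma\xi(T-X)$ and $\gamma\xi X$, respectively.

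By the chain rule, the Kullback–Leibler divergence between the laws of the two runs is at most

$$2T\cdot2\xi\log\frac{1+2\xi}{1-2\xi}\le32T\xi^2=\frac12.$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\Pr_+(X\le T/2)+\Pr_-(X>T/2)\ge1/2$. So in one of the instances, with probability at least $1/4$, the regret is at least $\gamma\xi T/2=3\sqrt T/64$. ∎

### 6.5 Proof of Theorem 3

Apply Lemma 2(b) with $\theta=\sqrt{2\ell'/k}$ for all $n,t,s,a,m$ and all integers $1\le k\le HT$. There are at most $2SNHT^3$ cases, each failing with probability at most $2^Se^{-\ell'}\le\eta/(4SNHT^3)$. Using the case $k=C_m$, we find that with probability at least $1-\eta/2$,

$$\|\hat q_m-q^*\|_1\le\rho_m+b_m\qquad\text{for all }n,t,s,a,m.\tag{9}$$

If $C_m=0$, then (9) holds because $\rho_m\ge1$.

Fix $n$, $t\ge2$ and $(s,a)$. For the analysis only, take $w_n$ as in Theorem 2, $m=\min\{w_n,t-1\}$ and $E=\rho_m+b_m$. Let $(q,m')$ minimize (8). Since $b_j$ is nondecreasing in $j$, (9) gives

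$$F(q,m')\le F(q^*,m)\le E.$$

In particular $\rho_{m'}\le E$. For $j=\min\{m,m'\}$ we thus have $\rho_j\le E$, and

$$\|q-q^*\|_1\le\|q-\hat q_j\|_1+\|\hat q_j-q^*\|_1\le(\rho_j+E)+(\rho_j+b_m)\le4E.$$

Now put $\theta=\sqrt{8\ell'/(pm)}$. If $\theta<1$, Lemma 2(a) gives $\rho_m\le\theta$ except with probability $e^{-2\ell'}$. Over all $n,t,s,a$, these probabilities add up to less than $\eta/2$. Hence, with probability at least $1-\eta$, every row satisfies

$$\|q-q^*\|_1\le4\theta+4b_m,$$

the case $\theta\ge1$ being trivial.

Insert this into (7) and sum as in the proof of Theorem 1. The result is twice the right side of (5), with $\ell'$ in place of $\ell$. The calculation in Appendix 6.3 completes the proof. ∎
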